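# A Last-Passage Formula for the Vanishing-Baseline Limit of Agency Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agency transfer trains a policy with the help of a baseline controller and then withdraws that help. Near the end, the baseline acts in a vanishing fraction of the steps, and it is tempting to attribute the observed performance to the learning policy. This paper determines what is actually observed for linear closed loops with invertible, possibly random, matrices in any dimension. As the frequency of baseline calls tends to zero, the exponential growth rate of the state always converges. Its limit is the time constant of a last-passage percolation model on the modes of the learning policy. The same constant governs goal reaching under the critic-gated geometric schedule of Bolychev et al., and it can be negative when the learning policy is unstable. The formula gives a necessary and sufficient condition for the limit to equal the standalone rate. This condition is undecidable, even for two deterministic policies, but an arbitrarily small random blending of their actions always enforces it. In the language of random matrix products, the result identifies the limit of the Lyapunov exponent when part of the distribution loses its mass, with no irreducibility or positivity assumption.

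**Keywords:** Reinforcement learning · Policy arbitration · Lyapunov exponents · Last-passage percolation

## 1 Introduction

Reinforcement learning is often applied to plants that already have a working controller. Such a baseline can keep the plant on task while a new policy is trained, and it can be retired afterwards. Bolychev, Malaniya, Ibrahim and Osinenko [1] turn this idea into an arbitration rule. A critic test and a coin toss decide which policy acts, and the coin is gradually biased until the baseline is never called. Their transfer theorem compares the assisted and standalone regimes under an assumed bound on the distance between trajectories.

The schedule, however, controls only the frequency of baseline calls. This raises a question: *to what does the assisted closed loop converge as that frequency tends to zero?*

An example of Kifer [2] shows that the answer need not be the standalone closed loop, even for linear dynamics. To the author's knowledge, neither the existence nor the value of the limiting growth rate has been established in general. Both are settled here.

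### 1.1 High-level overview of the results

Suppose that the baseline is called with a small probability $q$ at each step. An episode then consists of long runs of the learning policy, separated by single calls. A run lasts about $E/q$ steps, where $E$ is exponentially distributed.

During a run, each mode of the learning policy grows at its own rate. A call changes the norm of the state by a bounded factor, which is negligible. What matters is which modes the call feeds into which others. The state is a sum over such paths of modes, and the heaviest path determines its size.

This leads to a last-passage constant $\Gamma$. Theorem 1 proves that the assisted growth rate tends to $\Gamma$. Theorem 2 extends this to the full arbitration rule of [1]. Theorem 3 determines when $\Gamma$ is the standalone rate.

For deterministic policies in the plane, with modal rates $\ell_1>\ell_2$, exactly three limits occur:
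$$
\ell_1,\qquad \frac{2\ell_1+\ell_2}{3},\qquad \frac{\ell_1+\ell_2}{2}.
$$

### 1.2 Related work

Mixtures of policies are usually compared with their components by coupling or performance-difference arguments [3, 4]. A recent bound for recovery interventions appears in [5]. Coupling bounds the change in success probability by the expected number of baseline calls per episode. It is therefore uninformative when calls are numerous but have low frequency, which is the regime studied here.

#### 1.2.1 Comparison to Continuity Theorems for Lyapunov Exponents

The assisted growth rate is a Lyapunov exponent. For finitely many matrices, a simple top exponent is analytic in the weights while these remain positive [6]. Exponents are continuous when the distributions converge weakly and their compact supports converge as well [7, 8]. Quantitative regularity is studied in [9, 10]. Removing the baseline makes the support jump, and Kifer's example shows that continuity can then fail.

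Furstenberg and Kifer [11] and Hennion [12] prove continuity under irreducibility-type conditions, for instance when every nonzero vector grows at the top rate. A deterministic learning policy with two different eigenvalue moduli violates that condition. For slow switching between irreducible cooperative systems, the limit is an average of dominant eigenvalues [13]. There, positivity prevents the loss of the dominant mode.

Closest in spirit is the work of Dujardin and Favre [14], who describe degenerating $SL_2(\mathbb C)$ exponents by a non-Archimedean exponent. Last-passage constants on finite graphs are the max-plus exponents of [15]. The constant $2/3$ and the recursion behind it are known from maximum-weight independent sets [16].

#### 1.2.2 Deliberately Timed Switching Is a Separate Problem

Sending a fast direction to a slow one also causes discontinuities of the lower spectral radius [17]. Lower bounds for products with few, arbitrarily placed interventions are proved in [18]. Those works minimize over switching sequences. Here the calls come from coin tosses, and the aim is the exact limit for every pair of policies.

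#### 1.2.3 Comparative Summary

| Result | Setting | Conclusion |
|---|---|---|
| Transfer theorem [1] | Small trajectory distance | Bound on lost success probability |
| Coupling [4] | Less than one expected call | Bound on lost success probability |
| [7, 8] | Converging supports | Continuity |
| [11, 12] | Irreducibility-type condition | Continuity |
| Kifer [2] | An example | Discontinuity |
| This paper | All compactly supported laws on $GL_d(\mathbb R)$ | Exact limit and continuity criterion |

## 2 Problem Statement and Notation

### 2.1 Closed-Loop Model

The state is $S_t\in\mathbb R^d$. The next state is $L_tS_t$ if the learning policy acts and $B_tS_t$ if the baseline acts. The pairs $(L_t,B_t)$ are i.i.d., independent of $S_0$, with marginal laws $\mu^\theta$ and $\mu^{\mathrm b}$. This covers linear feedback on a linear plant, with possibly random gains and plant matrices. The learning policy is frozen, as in the transfer analysis of [1].

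**Standing assumption.** Both laws have compact support in $GL_d(\mathbb R)$. A constant $K>0$ is fixed such that $\|X^{\pm1}\|\le e^K$ on both supports.

### 2.2 Arbitration Rule

The rule of [1] has a margin $\nu>0$ and parameters $p,\lambda\in(0,1]$. It keeps a critic record $Q_t^\dagger$, initially $-\infty$. The *gate fires* when the critic value of the proposed learning action is at least $Q_t^\dagger+\nu$, and that value becomes the new record.

The learning policy acts if the gate fires or if $U_t\le p\lambda^t$. Here $U_t$ is uniform on $[0,1]$ and independent of the past, the matrices and the current gate decision. Otherwise the baseline is called. For an episode of length $T$, put
$$
q_t=1-p\lambda^t,\qquad \chi=p\sum_{t<T}\lambda^t .
$$
Without the gate, the expected number of calls is $T-\chi$. The transition schedule of [1] decreases this quantity linearly to zero.

### 2.3 Growth Rate and Goal Set

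The *assisted growth rate* is
$$
\Lambda(q)=\lim_{t\to\infty}\frac1t\,\mathbb E\log\|X_t\cdots X_1\|,
$$
where the $X_j$ are i.i.d. with law $(1-q)\mu^\theta+q\mu^{\mathrm b}$. The same limit holds almost surely without the expectation. The standalone rate is $\Lambda(0)$.

The goal set $\mathbb G$ is compact and contains the origin. A tolerance $d^*>0$ is fixed. An episode *settles* if $S_{T-1}$ lies within $d^*$ of $\mathbb G$. This is equivalent to the settling event in [1, Theorem 3].

### 2.4 Additional Notation

Vectors carry the Euclidean norm and matrices the operator norm. The product of $t$ independent matrices with law $\mu^\theta$ is denoted by $Y_t$. New factors are multiplied on the left, and $Y_0=I$.

## 3 Approach

### 3.1 Modes of the Learning Policy

Let $H$ be the Zariski closure in $GL_d(\mathbb R)$ of the group generated by $\operatorname{supp}\mu^\theta$. Its identity component $H^0$ is normal, has finite index, and lies in every Zariski closed subgroup of finite index. The cosets of $H^0$ are called *phases*, and $[g]$ is the phase of $g$. For $L=\operatorname{diag}(2,-2)$, for example, the phase of $L^t$ is the parity of $t$.

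Let
$$
V=\bigoplus_{c\in H/H^0}(\operatorname{span}c)^*
$$
be the space of functions on $H$ that are linear on each phase. Its norm is the maximum of the dual norms on the summands. The formula $(R_gf)(x)=f(xg)$ defines a representation of $H$ on $V$, and
$$
|f(g)|\le\|R_gf\|\le\|g\|\,\|f\|. \tag{1}
$$

The Furstenberg–Kifer–Hennion theorem [11, 12] provides nonrandom invariant subspaces $V=V_1\supsetneq\dots\supsetneq V_{r+1}=0$ and numbers $\ell_1>\dots>\ell_r$ such that, for each $f\in V_j\setminus V_{j+1}$,
$$
t^{-1}\log\|R_{Y_t}f\|\to\ell_j\quad\text{almost surely}. \tag{2}
$$
By (1), $\ell_1=\Lambda(0)$ and $|\ell_j|\le K$. Since $R_g$ permutes the summands of $V$, a function belongs to $V_j$ exactly when all its phase components do.

**Definition 1 (Modes).** Choose a basis $(f_i)$ of $V$ that contains a basis of every $V_j$, with each $f_i$ supported on a single phase $c(i)$. Let $\ell(i)$ be the rate of $f_i$ in (2). The *modes* are the dual basis matrices $P_i\in\operatorname{span}c(i)$, so that
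$$
g=\sum_{i:\,c(i)=[g]}f_i(g)P_i\qquad(g\in H). \tag{3}
$$
A mode is *dominant* if $\ell(i)=\ell_1$.

### 3.2 Last-Passage Model

Let $E_j$, $C_j$, $B_j$, $j\ge1$, be independent. Here $E_j$ is exponential with mean one, $C_j$ is a uniform phase, and $B_j\sim\mu^{\mathrm b}$.

**Definition 2 (Last-passage constant).** A path $\mathbf i=(i_1,\dots,i_k)$ is *compatible* if $c(i_j)=C_j$ for all $j$. It is *open* if, in addition,
$$
\Pi_{\mathbf i}:=B_kP_{i_k}\cdots B_1P_{i_1}\ne0 .
$$
Set
$$
M_k=\max_{\mathbf i\text{ open}}\sum_{j=1}^k\ell(i_j)E_j,\qquad \Gamma=\inf_{k\ge1}\frac{\mathbb EM_k}{k}.
$$

Open paths exist by (3) and invertibility. Every segment of an open path is open, so $M_k$ is subadditive. Kingman's theorem gives $M_k/k\to\Gamma$ almost surely and in $L^1$.

**Remark 1 (Distinct eigenvalue moduli).** Suppose that $L$ is deterministic and its $d$ eigenvalues have distinct moduli. By the Vandermonde determinant, each phase spans all matrices that are diagonal in its eigenbasis. The modes can be taken to be the spectral projectors, and their rates are the logarithms of the moduli. For a deterministic $B=(b_{ij})$ in this basis, the open paths are the walks in the directed graph with an edge $j\to i$ whenever $b_{ij}\neq0$.

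## 4 Theoretical Analysis

### 4.1 Vanishing-Baseline Limit

**Scope of the result.** The dynamics are linear and invertible, and the noise is multiplicative. Additive noise and action saturation are not covered. No rate of convergence is claimed.

**Theorem 1.** Under the standing assumption,
$$
\lim_{q\downarrow0}\Lambda(q)=\Gamma .
$$

**Interpretation.** The limit depends on the baseline only through which products $\Pi_{\mathbf i}$ vanish. In particular, scaling the baseline matrices to make them more contractive has no effect on it. The theorem also shows that $\Gamma$ is independent of the basis in Definition 1. Applied to exterior powers, it gives the limit of every Lyapunov exponent.

**Proof idea.** In a window with a bounded number of calls, the random run lengths make cancellation between paths unlikely. This gives the upper bound. The lower bound is harder, because an unlikely cancellation might have long-lasting effects. To exclude this, the dynamics are restricted to a finite union of subspaces in a suitable composition factor. There, the rate $\Gamma$ is attained uniformly over starting vectors, so the windows can be concatenated.

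*Proof.* See Appendix A.1.

### 4.2 Goal Reaching under the Transition Schedule

**Theorem 2.** Consider a sequence of episodes generated by the rule of Section 2.2, in which only $T$, $p$ and $\lambda$ vary. Assume that:

- **(A₁)** $S_0$ has a density;
- **(A₂)** the critic is real-valued and bounded above by a constant $\bar Q$;
- **(A₃)** $T-\chi\to\infty$ and $(T-\chi)/T\to0$.

Then:

- **(C₁)** *(Observed rate)* $T^{-1}\log\|S_T\|\to\Gamma$ in probability.
- **(C₂)** *(Goal reaching)* The settling probability tends to $1$ if $\Gamma<0$ and to $0$ if $\Gamma>0$.

If (A₃) is replaced by $T\to\infty$ and $T-\chi\to0$, both claims hold with $\ell_1$ in place of $\Gamma$.

**Interpretation.** If $\Gamma<0<\ell_1$, the learning policy can take almost all actions in episodes that almost always succeed, although it almost always fails alone. The failure appears only when the expected number of calls per episode becomes bounded.

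**Proof idea.** The gate fires a limited number of times and is unlikely to coincide with any call. Most of the episode splits into windows on which $q_t$ is nearly constant.

*Proof.* See Appendix A.2.

### 4.3 Transfer to the Standalone Policy

The transfer is called *continuous* if $\Lambda(q)\to\Lambda(0)$ as $q\downarrow0$.

**Theorem 3.** Under the standing assumption:

- **(C₁)** *(Criterion)* Always $\Gamma\le\ell_1$. The transfer is continuous if and only if, for every $k$, there is almost surely an open path of length $k$ consisting of dominant modes.
- **(C₂)** *(Finite test)* If there is one phase and the baseline matrix is deterministic, it suffices to check $k=d$.
- **(C₃)** *(Undecidability)* No algorithm decides continuity for deterministic invertible rational $36\times36$ matrices $L$ and $B$, even when $\|B\|<1$.

**Proof idea.** A finite pattern that blocks all dominant paths recurs with positive frequency and lowers $\Gamma$. The phases can encode a word in given integer matrices, so that blocking amounts to a zero product.

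*Proof.* See Appendix A.3.

## 5 Examples

The values in this section and the next are exact. No simulations are used.

### 5.1 Planar Closed Loops

**Proposition 1.** Let $d=2$ in Remark 1, with the dominant eigenvector listed first. Then
$$
\Gamma=\begin{cases}
\ell_1,& b_{11}\neq0,\\
(2\ell_1+\ell_2)/3,& b_{11}=0,\ b_{22}\ne0,\\
(\ell_1+\ell_2)/2,& b_{11}=b_{22}=0.
\end{cases}
$$

*Proof.* See Appendix A.4.

The last case is Kifer's example, in which the baseline exchanges the two eigenlines. In the middle case the two matrices preserve no finite union of lines.

### 5.2 Double Integrator

Consider $y_{t+1}=2y_t-y_{t-1}+a_t$, with state $(y_t,y_{t-1})$. Two proportional-derivative policies give the closed loops
$$
\text{learning: }\ y_{t+1}=\tfrac{17}8y_t-\tfrac14y_{t-1},\qquad
\text{baseline: }\ y_{t+1}=\tfrac14y_t-\tfrac14y_{t-1}.
$$
The baseline has spectral radius $1/2$. The learning policy has eigenvalues $2$ and $1/8$.

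The baseline maps the unstable eigenvector $(2,1)$ to the stable eigenvector $(1/4,2)$. Hence $b_{11}=0$ and $b_{22}=\operatorname{tr}B=1/4$, so $\Gamma=-\frac13\log2$. As calls become rare, the long-run contraction factor per step tends to $2^{-1/3}$. Without the baseline, a typical state asymptotically doubles at every step.

## 6 Ablation and sensitivity studies

### 6.1 Effect of $b_{11}$: imperfect alignment

A discontinuity requires an exact algebraic coincidence. At positive $q$, an approximate coincidence has a similar effect, and in the plane the whole crossover can be computed.

**Proposition 2.** In the setting of Proposition 1, fix nonzero $b_{12},b_{21},b_{22}$ and put $\Delta=\ell_1-\ell_2$. Suppose that $q\downarrow0$, $b_{11}\to0$ and $|b_{11}|^{2q/\Delta}\to z\in[0,1]$. Then
$$
\Lambda(q)\to\ell_2+\frac{2\Delta}{3-z}.
$$

*Proof.* See Appendix A.4.

### 6.2 Effect of action blending

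Suppose that each baseline action is mixed with a small random proportion of the proposed learning action. On a linear plant, this replaces $B_t$ by $(1-\xi_t)B_t+\xi_tL_t$.

**Proposition 3.** Let the $\xi_t$ be uniform on $[0,\bar\xi]$, independent of each other and of everything else, where $0<\bar\xi<e^{-2K}/2$. Then the transfer is continuous for every pair of policies.

*Proof.* See Appendix A.5.

The modification requires no knowledge of the modes.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

For nonnegative random variables, write $X_n\approx X_n'$ if, for every $\delta>0$,
$$
\mathbb P\big[e^{-\delta n}X'_n\le X_n\le e^{\delta n}X'_n\big]\to1 .
$$

The first lemma adapts Furstenberg's argument on stationary measures and subspaces [19]. It holds for any probability law on $GL_d(\mathbb R)$, with $H$, $V$ and $Y_t$ built from that law.

**Lemma 1.** Let $f_n\in V$ be nonzero and supported on one phase $c_n$. Then
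$$
\frac1n\sum_{t<n}\mathbb P\Big[Y_t\in c_n,\ |f_n(Y_t)|\le\tfrac1n\|R_{Y_t}f_n\|\Big]\to0 .
$$

*Proof.* In the projective space of $V$, let $Z_\beta$ be the closed set of lines spanned by functions $f$ supported on $H^0$ with $|f(I)|\le\beta\|f\|$. The displayed average is $\eta_n(Z_{1/n})$, where $\eta_n$ is the average over $t<n$ of the laws of the lines through $R_{Y_t}f_n$.

Every subsequential weak limit $\eta$ of $\eta_n$ is stationary. Along that subsequence, $\limsup\eta_n(Z_{1/n})\le\eta(Z_\beta)$ for every $\beta>0$. It therefore suffices to prove $\eta(Z_0)=0$ for stationary $\eta$. By ergodic decomposition, $\eta$ may be assumed ergodic.

Consider the subspaces of least dimension among those with positive mass. Distinct ones meet in a null set, so their maximal mass is attained by a finite family $\mathcal F$. For $U\in\mathcal F$, stationarity gives $\eta(U)=\mathbb E\,\eta(R_{Y_1}^{-1}U)$. Thus the support of the law permutes $\mathcal F$. By ergodicity, the union of $\mathcal F$ has full mass.

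Now $Z_0$ is a projective subspace. If $\eta(Z_0)>0$, it meets some $U\in\mathcal F$ in positive mass, and so contains $U$ by minimality. The stabilizer of $U$ in $H$ is Zariski closed. Finitely many of its cosets cover a Zariski dense subgroup, so it has finite index and contains $H^0$. For $f\in U$ and $h\in H^0$, it follows that $f(h)=(R_hf)(I)=0$. Since $f$ is supported on $H^0$, this gives $U=0$, a contradiction. ∎

**Lemma 2.** Let $\tau$ be uniform on $\{0,\dots,n-1\}$ and independent of $(Y_t)$. Uniformly over seminorms $\mathcal N$ on the matrices,
$$
\mathcal N(Y_\tau)\approx\max_{i:\,c(i)=[Y_\tau]}e^{\ell(i)\tau}\mathcal N(P_i).
$$

*Proof.* Every seminorm is within a factor depending only on $d$ of a maximum of at most $d^2$ absolute values of linear functionals. To see this, take an Auerbach basis of the quotient by its kernel. It therefore suffices to treat $\mathcal N=|\phi_n|$ for an arbitrary sequence of functionals, on the event $Y_\tau\in c$ for a fixed phase $c$.

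Put
$$
h_n=\phi_n\mathbf 1_c=\sum_{c(i)=c}\phi_n(P_i)f_i .
$$
If $h_n=0$, both sides vanish. Otherwise, group the terms by rate as $h_n=\sum_j\alpha_{n,j}g_{n,j}$. Here $\alpha_{n,j}\ge0$, and $g_{n,j}$ is a unit vector in the span of the $f_i$ with rate $\ell_j$. Up to constant factors, the right side of the claim is $\max_j\alpha_{n,j}e^{\ell_j\tau}$.

Passing to a subsequence, assume $g_{n,j}\to g_j\in V_j\setminus V_{j+1}$. Let $A_t$ be the restriction of $R_{Y_t}$ to $V_j$, with any inner product. The multiplicative ergodic theorem [20] states that $(A_t^*A_t)^{1/2t}$ converges almost surely. It also states that a vector grows at the top rate exactly when it has a nonzero projection on the top eigenspace of the limit.

By (2), $g_j$ almost surely has such a projection. For large $n$ and $t$, the projection of $g_{n,j}$ on the corresponding leading singular subspace of $A_t$ is then bounded away from zero. Consequently,
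$$
\max_{t<n}\big|\log\|R_{Y_t}g_{n,j}\|-\ell_jt\big|=o(n)\quad\text{almost surely}.
$$

The functions $t\mapsto\log\alpha_{n,j}+\ell_jt$ with $\alpha_{n,j}>0$ have distinct slopes. Hence, for any $\delta>0$, one exceeds all the others by $\delta n$, except on a proportion $O(\delta+1/n)$ of the times $t<n$. The triangle inequality, followed by $\delta\downarrow0$, gives
$$
\|R_{Y_\tau}h_n\|\approx\max_j\alpha_{n,j}e^{\ell_j\tau}.
$$
By (1) and Lemma 1, outside an event of vanishing probability, $Y_\tau\in c$ implies that $|h_n(Y_\tau)|$ is within a factor $n$ of this norm. ∎

Next consider a *window* of $n$ steps, with independent calls of probabilities $q_t$ and no gate. For a positive integer $s$, a sequence of windows is *$s$-regular* if $n\to\infty$ and $\max_t|nq_t-s|\to0$.

Let $W$ be the product over the window and $k$ the number of calls. Let $\tau_j$ be the length of the run before the $j$th call, and $Y^{(j)}$ the product over that run. The product up to the last call is
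$$
W'=B_kY^{(k)}\cdots B_1Y^{(1)} .
$$
In the last-passage model, put $N_s=\max\{k:E_1+\dots+E_k\le s\}$ and $M_0=0$.

**Lemma 3.** Along an $s$-regular sequence:

(i) $\big(k,(s\tau_j/n,[Y^{(j)}])_{j\le k}\big)$ converges in law to $\big(N_s,(E_j,C_j)_{j\le N_s}\big)$.

(ii) For any seminorms $\mathcal N_n$,
$$
\mathcal N_n(W')\approx\max_{\mathbf i}\exp\Big(\sum_j\ell(i_j)\tau_j\Big)\mathcal N_n(\Pi_{\mathbf i}),
$$
where the maximum is over paths with $c(i_j)=[Y^{(j)}]$. This remains true if the baseline law depends on $n$.

*Proof.* For fixed $k$, each placement of exactly $k$ calls has probability $(1+o(1))e^{-s}(s/n)^k$, uniformly over placements. On the event of $k$ calls, $(\tau_1,\dots,\tau_k)$ therefore has density
$$
(1+o(1))\,e^{-s}s^k\,\mathbb I\Big\{\sum_j\tau_j\le n-k\Big\} \tag{4}
$$
with respect to independent uniform variables on $\{0,\dots,n-1\}$.

The phases $[Y_t]$ form an irreducible random walk on a finite group. Their laws, averaged over any long interval of times, are nearly uniform. Together with (4), this proves (i).

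For (ii), the number of calls is tight and the density (4) is bounded. It thus suffices to fix $k$ and take the $\tau_j$ independent and uniform. For $0\le j\le k$, define
$$
\Psi_j=\max_{i_1,\dots,i_j}e^{\sum_{a\le j}\ell(i_a)\tau_a}\,
\mathcal N_n\big(B_kY^{(k)}\cdots B_{j+1}Y^{(j+1)}\,B_jP_{i_j}\cdots B_1P_{i_1}\big),
$$
with the same phase constraints. Condition on everything except $(\tau_j,Y^{(j)})$. Then $\Psi_{j-1}$ is a fixed seminorm of $Y^{(j)}$, and $\Psi_j$ is the corresponding right side in Lemma 2. Hence $\Psi_{j-1}\approx\Psi_j$ for each $j$, and $\Psi_0\approx\Psi_k$ is the claim. ∎

Let $\hat H$ be the Zariski closure of the group generated by both supports. Fix a composition series of $\mathbb R^d$ under $\hat H$, and give each factor the quotient norm. The modes act on every factor $F$, since they lie in the span of $H$.

For $0\ne v\in F$, define $M_k(v)$ as in Definition 2, using compatible paths with $\Pi_{\mathbf i}v\neq0$ in $F$. For a nonzero subspace $U\subseteq F$, put $M_k(U)=\max_{0\ne v\in U}M_k(v)$. By (3) and invertibility, each such path has an extension of the same kind. Therefore
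$$
|M_{k+1}(v)-M_k(v)|\le KE_{k+1}, \tag{5}
$$
and the same holds for $M_k$.

**Lemma 4.** Some factor $F$ contains an $\hat H$-invariant finite union $\mathcal U$ of nonzero subspaces such that
$$
\liminf_{k\to\infty}\ \inf_{0\neq v\in\mathcal U}\frac{\mathbb EM_k(v)}k\ge\Gamma .
$$

*Proof. Step 1 (choice of the factor).* Put $\Gamma_F=\lim\mathbb EM_k(F)/k$. All matrices $B_jP_i$ are block triangular. If their product is nonzero, so is some product of blocks along a monotone sequence of block indices. An open path therefore splits into at most $d$ segments, each open on one factor, and at most $d-1$ further steps.

Given $\delta>0$, choose $m$ with $\mathbb EM_m(F)\le m(\Gamma_F+\delta)$ for all $F$. Cut the segments at multiples of $m$. All but $O(md)$ steps then lie in complete cells.

For each $F$, the passage values of the cells are i.i.d. By the strong law, their sum over any interval within the first $k$ steps differs from its mean by $o(k)$, uniformly over intervals. Also $\max_{j\le k}E_j=o(k)$. Thus
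$$
M_k\le k\big(\max_F\Gamma_F+\delta\big)+o(k)\quad\text{almost surely}.
$$
It follows that $\Gamma_F\ge\Gamma$ for some factor $F$, which is now fixed.

*Step 2 (choice of the subspaces).* Take a minimal nonzero $\hat H^0$-invariant subspace of $F$. It has finitely many translates $U_a$ under $\hat H$. They span $F$, and each is irreducible under $\hat H^0$. Let $\mathcal U$ be their union.

Since $H^0\subseteq\hat H^0$, all elements of a phase send $U_a$ to the same translate. The modes of that phase map $U_a$ into this translate. The pairs $(C_j,B_j)$ thus act on the indices $a$ by i.i.d. permutations, which generate a transitive group by Zariski density.

With a uniform initial index, the resulting skew product is ergodic, and $M_k(U_a)$ is subadditive over it. Kingman's theorem gives a common limit for all $a$. Since $M_k(F)=\max_aM_k(U_a)$,
$$
k^{-1}\min_aM_k(U_a)\to\Gamma_F\quad\text{in }L^1. \tag{6}
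$$

*Step 3 (uniformity in the vector).* Independently for each $j$, draw $g_j$ from $\sum_{t\ge0}2^{-t-1}\operatorname{Law}(Y_t)$ conditioned on the phase $C_j$. The matrices $B_jg_j$ are i.i.d. Their support contains $\operatorname{supp}\mu^{\mathrm b}$ and $\operatorname{supp}\mu^{\mathrm b}\cdot\operatorname{supp}\mu^\theta$, so it generates a Zariski dense subgroup of $\hat H$.

Put $\hat Y_m=B_mg_m\cdots B_1g_1$. Given $\delta>0$, Lemma 1 for this walk yields $m_0$ such that
$$
\frac1{m_0}\sum_{m<m_0}\mathbb P[f(\hat Y_m)=0]\le\delta \tag{7}
$$
for every $f$ that is linear and not identically zero on each coset of $\hat H^0$.

Let $M'_k$ denote passage values computed from steps $m+1,\dots,m+k$. For each $a$, choose a path attaining $M'_k(U_a)$. Compose its product with a coordinate functional to obtain a functional $\phi_a$ that is nonzero on $U_a$. Make these choices by a fixed rule. The family $(\phi_a)$ is then independent of $\hat Y_m$, and its law does not depend on $m$.

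For $0\ne v\in U_{a_0}$, define $f(h)=\phi_a(hv)$, where $U_a=hU_{a_0}$. This function is linear on each coset. It vanishes identically on none, because $h\hat H^0v$ spans $hU_{a_0}$. Averaging (7) over $(\phi_a)$ gives some $m<m_0$ with $\mathbb P[f(\hat Y_m)=0]\le\delta$.

If $f(\hat Y_m)\ne0$, expand $\hat Y_m$ by (3). Some compatible path of length $m$, followed by one of the chosen paths, does not annihilate $v$. Hence
$$
M_{m+k}(v)\ge\min_aM'_k(U_a)-K\sum_{j\le m}E_j .
$$
On the complementary event, this inequality fails by at most $2K\sum_{j=m+1}^{m+k}E_j$. The Cauchy–Schwarz inequality and (5) give
$$
\mathbb EM_k(v)\ge\mathbb E\min_aM_k(U_a)-2Km_0-2K\sqrt\delta\,(k+1).
$$
The right side is independent of $v$. Apply (6) and let $\delta\downarrow0$. ∎

**Lemma 5.** For every $\delta>0$ there is an $s$ such that, along every $s$-regular sequence,
$$
\limsup\frac1n\mathbb E\log\|W\|\le\Gamma+\delta,\qquad
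\liminf\inf_{v\in\mathcal U,\ \|v\|=1}\frac1n\mathbb E\log\|Wv\|\ge\Gamma-\delta .
$$

*Proof.* The run after the last call has expected length at most $(1+o(1))n/s$. Replacing $W$ by $W'$ therefore changes either normalized expectation by at most $K/s+o(1)$. All the normalized logarithms lie in $[-K,K]$.

The baseline matrices are independent of the runs. Fix them, together with $k$ and the phases. There are then finitely many paths, and $n^{-1}\log\|\Pi_{\mathbf i}\|\to0$ for every open one. Lemma 3 with the operator norm, and bounded convergence, give
$$
n^{-1}\mathbb E\log\|W'\|\to\mathbb EM_{N_s}/s .
$$

For the lower bound, compactness reduces the claim to unit vectors $v_n\to v$ in $\mathcal U$. Apply Lemma 3 with $\mathcal N_n(X)=\|Xv_n\|$. This seminorm is defined on the span of $\hat H$ and is extended to all matrices by a linear projection. Keep only the paths with $\Pi_{\mathbf i}v\ne0$. For these, $n^{-1}\log\|\Pi_{\mathbf i}v_n\|\to0$, so
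$$
\liminf n^{-1}\mathbb E\log\|W'v_n\|\ge\mathbb EM_{N_s}(v)/s .
$$

By (5),
$$
\mathbb E|M_{N_s}(v)-M_s(v)|\le K\,\mathbb E\Big|\sum_{j\le N_s}E_j-\sum_{j\le s}E_j\Big|\le K(\sqrt s+1),
$$
and likewise without $v$. For large $s$, the two claims follow from $\mathbb EM_s/s\to\Gamma$ and Lemma 4. ∎

*Conclusion of the proof of Theorem 1.* Take $q_t=q$ and $n=\lfloor s/q\rfloor$. These windows are $s$-regular as $q\downarrow0$. Submultiplicativity bounds $\Lambda(q)$ from above. Following one vector of the invariant set $\mathcal U$ through successive independent windows bounds it from below:
$$
\inf_{v\in\mathcal U,\ \|v\|=1}\frac1n\mathbb E\log\|Wv\|\ \le\ \Lambda(q)\ \le\ \frac1n\mathbb E\log\|W\|. \tag{8}
$$
Lemma 5 completes the proof. ∎

### A.2 Proof of Theorem 2

*Step 1 (the schedule).* The function $t\mapsto q_t$ is nonnegative, nondecreasing and concave. Hence
$$
\frac{q_{T-1}}2\le\frac{T-\chi}T\le q_{T-1},\qquad
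1\le\frac{q_{t'}}{q_t}\le\frac{t'}t\quad(0<t\le t'). \tag{9}
$$
By (A₃), $q_{T-1}\to0$ and $Tq_{T-1}\to\infty$.

*Step 2 (removing the gate).* The gate fires at most $D=1+(\bar Q-Q_1^\dagger)/\nu$ times. This number is determined before $U_0$ is drawn, and its law is the same in all episodes. The gate alters the choice at step $t$ only if it fires and $U_t>p\lambda^t$. Since $U_t$ is independent of the gate decision, for every $D_0$,
$$
\mathbb P[\text{the gate alters some choice}]\le\mathbb P[D>D_0]+D_0q_{T-1}.
$$
This probability therefore tends to zero. It suffices to study $W_TS_0$, where $W_T$ is the product without the gate.

*Step 3 (concatenating windows).* Fix $\delta\in(0,1)$ and take $s$ from Lemma 5. Starting at time $\lceil\delta T\rceil$, form consecutive windows, giving a window that starts at $t$ the length $\lfloor s/q_t\rfloor$. By (9), the lengths $n_j$ tend to infinity uniformly, $\max_jn_j=o(T)$, and the windows are uniformly $s$-regular. The steps outside complete windows change $\log\|W_T\|$ by at most $K\delta T+o(T)$.

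The log-norm of the remaining product is at most the sum of the log-norms of the windows. It is at least the sum of the successive log-increments of a unit vector in $\mathcal U$. Lemma 5 bounds the conditional means of the terms in both sums. After these means are subtracted, each sum has variance at most $K^2\sum_jn_j^2=o(T^2)$. Letting $\delta\downarrow0$ gives $T^{-1}\log\|W_T\|\to\Gamma$ in probability.

*Step 4 (the state).* Let $u$ be a leading unit right singular vector of $W_T$. It is independent of $S_0$, and
$$
|\langle u,S_0\rangle|\,\|W_T\|\le\|W_TS_0\|\le\|S_0\|\,\|W_T\|.
$$
By (A₁), $\sup_{\|u\|=1}\mathbb P[|\langle u,S_0\rangle|\le x]\to0$ as $x\downarrow0$. This proves (C₁). Claim (C₂) follows because $\mathbb G$ is bounded and contains the origin, and one step changes the log-norm by at most $K$.

Finally, if $T-\chi\to0$, the probability of any call tends to zero. Step 4 then applies to $Y_T$, whose rate is $\ell_1$. ∎

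### A.3 Proof of Theorem 3

*Claim (C₁).* Always $M_k\le\ell_1\sum_{j\le k}E_j$, with equality exactly when a dominant open path exists. If equality holds almost surely for all $k$, then $\Gamma=\ell_1$. Otherwise $\Gamma\le\mathbb EM_k/k<\ell_1$ for some $k$. Apply Theorem 1.

*Claim (C₂).* Put $U_0=\mathbb R^d$ and $U_{k+1}=\sum_{i\text{ dominant}}BP_iU_k$. A dominant open path of length $k$ exists exactly when $U_k\ne0$. These subspaces decrease, and they remain constant once two consecutive ones agree. Hence $U_k=U_d$ for all $k\ge d$.

*Claim (C₃).* It is undecidable whether some product of six given $3\times3$ integer matrices $A_0,\dots,A_5$, with repetitions allowed, is zero. This is the refinement in [22] of Paterson's theorem [21]. The block-shift encoding below follows [23].

Let $A=\operatorname{diag}(A_0,\dots,A_5)$, and let $J$ cyclically shift the six blocks of $\mathbb R^{18}$. Set
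$$
L=\begin{pmatrix}2J&0\\0&I\end{pmatrix},\qquad
B=\beta\begin{pmatrix}A&I\\I&0\end{pmatrix},
$$
where $\beta>0$ is rational and small enough that $\|B\|<1$. Both matrices are invertible.

The phases are the sets $\{\operatorname{diag}(xJ^c,I):x\ne0\}$, for $c\in\mathbb Z/6\mathbb Z$. Each has the single dominant mode $\operatorname{diag}(J^c,0)$. Every finite sequence of phases has positive probability. By (C₁), the transfer is discontinuous exactly when
$$
J^{c_k}AJ^{c_{k-1}}\cdots AJ^{c_1}=0
$$
for some $c_1,\dots,c_k$.

Such a product maps each block into a block through a product of the $A_j$. If no product of the $A_j$ vanishes, it is therefore nonzero. Conversely, the shifts can route any chosen block through any prescribed word. If some word vanishes, routing the six blocks through it in turn gives the zero matrix. Deciding continuity would thus decide the zero-product problem. ∎

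### A.4 Proofs of Propositions 1 and 2

*Step 1 (a penalized path problem).* Fix $a\in[0,\infty]$. A path in $\{1,2\}$ earns $E_j$ when $i_j=1$ and pays $a$ for each transition $1\to1$. Let $u_k$ and $w_k$ be the best values of paths of length $k$ ending in $1$ and $2$, respectively. Then $u_1=E_1$, $w_1=0$, and
$$
u_{k+1}=E_{k+1}+\max(u_k-a,w_k),\qquad w_{k+1}=\max(u_k,w_k).
$$
With $D_k=(u_k-w_k)^+$, this becomes
$$
D_{k+1}=\big(E_{k+1}-\min(D_k,a)\big)^+,\qquad w_{k+1}=w_k+D_k .
$$

By memorylessness, $D_k$ is exponential with mean one, conditionally on being positive. Thus $\pi_k=\mathbb P[D_k>0]$ equals $\mathbb ED_k$, and
$$
\pi_{k+1}=\mathbb Ee^{-\min(D_k,a)}=1-\frac{1-e^{-2a}}2\,\pi_k .
$$
This recursion is a contraction. The expected optimal value per step therefore tends to
$$
\frac{2}{3-e^{-2a}}. \tag{10}
$$

*Step 2 (Proposition 1).* If $b_{11}\ne0$, the constant dominant path is open. If $b_{11}=0$, invertibility gives $b_{12}b_{21}\ne0$. When $b_{22}\ne0$, only the transition $1\to1$ is forbidden. Then (10) with $a=\infty$ gives $\Gamma=\ell_2+\frac23(\ell_1-\ell_2)$. When $b_{22}=0$, only the two alternating paths are open, and the strong law gives $(\ell_1+\ell_2)/2$.

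*Step 3 (Proposition 2).* Define $a$ by $e^{-2a}=z$, and take windows of length $n=\lfloor s/q\rfloor$. For small $b_{11}$, the matrix $B$ stays in a compact subset of $GL_2(\mathbb R)$.

Apply Lemma 3, which allows $B$ to vary. Each transition $1\to1$ contributes $n^{-1}\log|b_{11}|\to-a\Delta/s$ to $n^{-1}\log\|\Pi_{\mathbf i}\|$. All other factors contribute $o(1)$. As in Lemma 5, the limit points of $n^{-1}\mathbb E\log\|W\|$ are within $O(1/s)$ of
$$
\ell_2+\frac\Delta s\,\mathbb E\,w_{N_s+1}. \tag{11}
$$

For a unit vector $v$, restrict the maximum in Lemma 3 to paths that start at its larger eigen-coordinate and have $i_2=2$. This restriction lowers the optimal penalized value by at most $E_1+E_2$. Hence (11), up to $O(1/s)$, is also an asymptotic lower bound for $n^{-1}\mathbb E\log\|Wv\|$, uniformly in $v$.

Finally, $0\le D_k\le E_k$ gives $\mathbb E|w_{N_s+1}-w_{s+1}|\le\sqrt s+1$. Apply (8) with $\mathcal U=\mathbb R^2$, let $s\to\infty$, and use (10). ∎

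### A.5 Proof of Proposition 3

Since $\|\xi_t(L_t-B_t)\|\le2\bar\xi e^K<e^{-K}$, the blended law has compact support in $GL_d(\mathbb R)$.

If the baseline law were $\mu^\theta$, then $\Lambda(q)$ would be constant. By Theorem 3, for almost every $(C_j,L_j)_{j\le k}$ there is therefore a compatible dominant path with $L_kP_{i_k}\cdots L_1P_{i_1}\ne0$.

For that path, the blended product is a matrix polynomial in $(\xi_1,\dots,\xi_k)$ that is nonzero at $(1,\dots,1)$. It is consequently nonzero almost everywhere on $[0,\bar\xi]^k$. A dominant open path thus exists almost surely for every $k$, and Theorem 3 gives continuity. ∎
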